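# Distribution-Free NANCOVA: Exact Rank Tests Without Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric analysis of covariance (NANCOVA) compares treatment groups through covariate-adjusted relative effects. Its hypotheses restrict only marginal distributions, so the dependence between outcome and covariates is an unknown nuisance parameter in every group. Thiel, Sattler, Bathke and Zimmermann obtained an asymptotically exact bootstrap test for this model. We show that exactness at every sample size is possible with the same local asymptotic power, provided that one covariate is continuous and the contrasts are rational. For fixed numbers of groups and covariates and comparable group sizes, we construct a p-value that (i) is a nonrandomized function of the ranks; (ii) ignores the order in which subjects are listed; (iii) has a single distribution under the entire null hypothesis, including the wider hypothesis stated in relative effects; and (iv) is asymptotically equivalent to the bootstrap p-value at nondegenerate points of the original hypothesis and under contiguous alternatives. Neither proviso can be dropped. If the hypothesis has no rational contrast matrix, no nonrandomized rank test with constant null rejection probability is asymptotically equivalent to the bootstrap test. With two groups, a continuous outcome and binary covariates, (i)–(iii) force a degenerate null distribution whenever the larger group size is an odd prime. The construction is an existence result and is not proposed for small samples.

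***Keywords:*** analysis of covariance, covariate adjustment, distribution-free, similar test, relative effect, nonparametric Behrens–Fisher problem, derandomization

## 1 Introduction

*Distribution-freeness* is the classical attraction of rank tests. For continuous outcomes, the Wilcoxon and Kruskal–Wallis statistics have null distributions that depend only on the group sizes. Adjusting for baseline covariates can increase their power considerably, but the usual adjustments destroy this property.

The traditional remedy is to permute subjects, which calibrates statistics such as those of Quade [16] and Puri and Sen [15]. This is exact when the *joint* distribution of outcome and covariates is the same in all groups. A treatment may, however, change the association between baseline and outcome without changing the outcome distribution. The NANCOVA model of Bathke and Brunner [2] allows for this, so its subjects are not exchangeable under the null hypothesis. Thiel et al. [21] proved that bootstrapping the rank transforms gives an asymptotically exact test in this model.

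Exchangeability also fails under the wider hypothesis of equal relative effects, known for two groups as the nonparametric Behrens–Fisher problem [3]. The covariate-adjusted procedures of Schacht et al. [18] and Lou et al. [13] are justified asymptotically. Studentized permutation tests are exact under exchangeability or a sharp null hypothesis, and asymptotically valid beyond it [4, 22]. For means of bounded or nonnegative variables, finite-sample validity can be combined with asymptotic efficiency [14, 17, 23]. Those results bound the type-I error from above, but do not give a null distribution that is free of nuisance parameters.

The normal Behrens–Fisher problem shows that one must specify what counts as an exact solution. Exact *t*-tests can be obtained by pairing observations, but they depend on the order of the data, and Scheffé [19] showed that this is unavoidable for tests of that form. Linnik, Romanovsky and Sudakov [12] took up the harder question of nonrandomized similar tests based on the sufficient statistics. The general theorem of Dvoretzky, Wald and Wolfowitz [5] removes randomization for finitely many atomless distributions. It does not apply here, because ranks take finitely many values and the null hypothesis is infinite-dimensional.

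In this paper, we construct a nonrandomized rank statistic that ignores the order of the subjects, is exactly distribution-free under both hypotheses, and has the local asymptotic power of resampling NANCOVA (Theorem 3). Beyond the setting of [21], we need one continuous covariate and rational contrasts. The outcome and the other covariates may have arbitrary ties. To our knowledge, no statistic with these properties was known, even for two groups and one covariate. We also show that neither additional condition can be dropped (Theorems 4 and 5).

The main difficulty is to extract a random number from an unordered sample. Subjects cannot simply be set aside for this purpose. They would have to be selected by their values, and the remaining sample would then violate the null hypothesis. Theorem 2 compensates for this selection exactly.

**Paper Outline.** Section 2 fixes the model and recalls the bootstrap result. Section 3 presents the construction, and Section 4 the impossibility results. Section 5 concludes. All proofs are in Appendix A.

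## 2 Preliminaries

### 2.1 Basic Definitions

The numbers $a\ge2$ of groups and $d\ge1$ of covariates are fixed. Group $i$ has $n_i$ subjects, and $N=\sum_i n_i$. Subject $u$ provides a vector $X_u=(X_u^{(0)},\dots,X_u^{(d)})'$, whose component $0$ is the outcome. These vectors are independent, with law $P_i$ in group $i$. We write $\mathbf X$ for the sample.

Let $c(t)=0,\tfrac12,1$ for $t<0$, $t=0$, $t>0$, respectively. The normalized marginal distribution functions are $F_i^{(r)}(t)=\mathbb E\,c(t-X_u^{(r)})$ for $u$ in group $i$. With weights $\nu_i=n_i/N$ or $\nu_i=1/a$, put

$$H^{(r)}=\sum_i\nu_iF_i^{(r)},\qquad q_i^{(r)}=\int H^{(r)}\,dF_i^{(r)},\qquad Y_u^{(r)}=H^{(r)}(X_u^{(r)}).$$

The $q_i^{(r)}$ are the *relative effects*. Empirical distribution functions give the rank transforms $\widehat Y_u$ and their group means $\widehat q_i$. The vectors $q,\widehat q,\bar Y\in\mathbb R^{a(d+1)}$ stack the effects, their estimators and the group means of the $Y_u$.

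**Hypotheses.** Let $K\ne0$ be a contrast matrix and $T$ the orthogonal projection onto its row space. We consider

$$\mathcal H_0^F:\ KF^{(0)}=0\qquad\text{and}\qquad \mathcal H_0^q:\ Kq^{(0)}=0 .$$

The first is the hypothesis of [21], and it implies the second.

**Rank Statistics.** A *rank statistic* is a deterministic function of the componentwise mid-ranks of the subjects in the given groups. It is *symmetric* if it is unchanged when subjects are permuted within groups. By the *design* we mean $d$, $K$, the weights and the group sizes.

### 2.2 Technical Assumptions

- **(A1)** $F_1^{(r)}=\dots=F_a^{(r)}$ for $r=1,\dots,d$.
- **(A2)** $n_i/N\to\kappa_i\in(0,1)$ for every $i$.
- **(A3)** The $P_i$ do not depend on $N$, and the limit $C_i$ of $\operatorname{Cov}(Y_u)$ in group $i$ is positive definite for every $i$.
- **(B1)** The distribution of the first covariate is continuous.
- **(B2)** The entries of $T$ are rational.

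For fixed laws, (A1)–(A3) follow from the assumptions of [21]. Condition (B2) says that the hypothesis can be written with a rational $K$. It holds for the usual main effects and interactions in factorial designs.

We put $\delta=\min_i\kappa_i/2$. Deterministic $O(\cdot)$ bounds and the phrase "for large $N$" are uniform over the data and the laws $P_i$.

### 2.3 Covariate Adjustment

Let

$$\widehat C=\frac1N\sum_i\sum_{u\in\text{group }i}(\widehat Y_u-\widehat q_i)(\widehat Y_u-\widehat q_i)' .$$

For a positive definite matrix $C$, let $\gamma(C)$ be the vector of regression coefficients of component $0$ on the other components, and put $\Gamma(C)=I_a\otimes(1,-\gamma(C)')$. With

$$Z=\sqrt N\,(T\otimes I_{d+1})\,\widehat q,\qquad \widehat\Gamma=\Gamma(\widehat C),$$

the vector $\widehat\Gamma Z$ contains the scaled contrasts of the covariate-adjusted relative effects.

### 2.4 Resampling NANCOVA

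Let $A_N$ be the ANOVA-type statistic of [21], let $A_N^*$ be its bootstrap version, and let $p_N^*=P(A_N^*\ge A_N\mid\mathbf X)$. We use the following facts from [21, Section 3 and Appendix A]. Under (A1)–(A3) and $\mathcal H_0^F$,

$$Z=\sqrt N(T\otimes I_{d+1})\bar Y+o_P(1)\xrightarrow{d}\mathcal N(0,V_0),\qquad \widehat C\xrightarrow{P}C_0, \tag{1}$$

where $V_0=(T\otimes I_{d+1})\big(\bigoplus_i\kappa_i^{-1}C_i\big)(T\otimes I_{d+1})$ and $C_0=\sum_i\kappa_iC_i$. Moreover, for some $\lambda_0>0$,

$$A_N=(\lambda_0+o_P(1))\,|\widehat\Gamma Z|^2,\qquad \sup_t\big|P(A_N^*\le t\mid\mathbf X)-P(A_N\le t)\big|\xrightarrow{P}0. \tag{2}$$

## 3 Distribution-Free NANCOVA

**Motivation.** We first approximate centered smooth functions of $Z$ by statistics whose null expectation is exactly zero. This yields probabilities for a randomized exact procedure. We then remove the randomization without disturbing those expectations.

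**Estimators.** A *transversal* $\tau=(\tau_1,\dots,\tau_a)$ consists of one subject from each group. Define

$$\phi_i^{(r)}(\tau)=\sum_l\nu_l\,c\big(X_{\tau_i}^{(r)}-X_{\tau_l}^{(r)}\big),\qquad \eta(\tau)=(T\otimes I_{d+1})\phi(\tau).$$

The kernel $\phi$ has expectation $q$, and its average over all transversals is $\widehat q$. Hence

$$\mathbb E\,\eta(\tau)=0\quad\text{under (A1) and }\mathcal H_0^q. \tag{3}$$

Let $x$ be a subsample with group sizes $m_i\ge1$. Write $\bar\eta$ for the average of $\eta$ over its transversals, and $\eta_u$ for the average of $\eta-\bar\eta$ over those containing $u$. Set

$$Z(x)=\sqrt N\,\bar\eta,\qquad V(x)=\sum_i\frac N{m_i^2}\sum_{u\in x,\ u\in\text{group }i}\eta_u\eta_u',\qquad \theta(x)=(V(x),C(x)),$$

where $C(x)$ is $\widehat C$ computed from $x$. The constants $N$ and $\nu_i$ always refer to the full design. Thus $Z(\mathbf X)=Z$, and we write $\widehat\theta=\theta(\mathbf X)$.

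Let $\mathcal E$ be the range of $T\otimes I_{d+1}$. Let $\Theta$ be the open set of pairs $\theta=(V,C)$ in which $V$ is a positive definite operator on $\mathcal E$ and $C$ is positive definite. For $z\in\mathcal E$ and $\theta\in\Theta$, define

$$p(z,\theta)=P\big(|\Gamma(C)\xi|\ge|\Gamma(C)z|\big),\qquad \xi\sim\mathcal N(0,V).$$

Then $\widehat p_N=p(Z,\widehat\theta)$ is a normal-approximation p-value with a jackknife-type covariance estimator. We set $\widehat p_N=1$ if $\widehat\theta\notin\Theta$.

**Leave-Out Statistics.** For an $\mathcal E$-valued statistic $\chi$ of subsamples, put

$$\Psi_\chi(x)=\sqrt N\ \operatorname*{ave}_{\tau\subset x}\ \eta(\tau)'\chi(x\setminus\tau).$$

If $\chi$ is bounded, independence and (3) show that $\Psi_\chi(\mathbf X)$ has null expectation zero. Unbiased estimators of zero of this form go back to Hoeffding [10], and Zhu and Duchi [23] use them to certify conservative p-values. The following theorem is a pathwise form of Stein's argument [20].

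**Theorem 1.** *Assume (A2). Let $g$ be smooth with compact support in $\mathcal E\times\Theta$, and let $\bar g(\theta)=\mathbb E\,g(\xi,\theta)$ for $\xi\sim\mathcal N(0,V)$. Extend both functions by zero for $\theta\notin\Theta$. There is a symmetric rank statistic $\chi$, bounded uniformly in $N$, such that*

$$\Psi_\chi(x)=g(Z(x),\theta(x))-\bar g(\theta(x))+O(N^{-1/2})$$

*for every subsample $x$ with at least $\delta N$ subjects in each group.*

**Removing the Randomization.** Let $k=\lfloor N^{1/4}\rfloor$. For a subsample $x$ without ties in the first covariate, let $x^\circ$ be $x$ without its $k$ lowest subjects in that covariate. We call $\mathbf X\setminus\mathbf X^\circ$ the *head*. The arrangement of group labels in the head will supply the random number.

**Theorem 2.** *Assume (A2) and (B2). Fix $J\in\mathbb N$, $\varepsilon>0$ and numbers $\pi_1,\dots,\pi_J$. Let $\chi_1,\dots,\chi_J$ be $\mathcal E$-valued symmetric rank statistics of subsamples, bounded uniformly in $N$, and put $\mu_j=\pi_j+\Psi_{\chi_j}(\mathbf X^\circ)$. Suppose that, for large $N$ and all data without ties in the first covariate, both sequences*

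$$1,\pi_1,\dots,\pi_J,0\qquad\text{and}\qquad1,\mu_1,\dots,\mu_J,0$$

*decrease in steps of at least $\varepsilon$. Then, for large $N$, there are symmetric rank statistics $D\in\{0,\dots,J\}$, $U,M_1,\dots,M_J$ and an event $G_0$ with the following properties.*

*(i) Under (A1), (B1) and $\mathcal H_0^q$, the law of $D$ does not depend on the $P_i$, and $P(D\ge j)\to\pi_j$.*

*(ii) On $G_0$, we have $D=\#\{j:U\le M_j\}$ and $M_j=\mu_j+O(N^{-1/4})$.*

*(iii) Under (A1) and (B1), neither $P(G_0)$ nor the law of $U$ given $G_0$ depends on the $P_i$. They converge to $1$ and to the uniform law on $[0,1]$, respectively.*

The proof splits the head into $a+1$ blocks. The labels select one block, and their arrangement within that block determines $U$. Terms involving subjects of this block are omitted, which makes $U$ conditionally independent of the $M_j$. The omitted terms are restored in expectation by weighting them more heavily when another block is selected. A divisibility property of multinomial coefficients keeps this compensation exact on the finite grid of values of $U$.

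Obtaining a uniform variable from the index of an arrangement is Elias's idea [6]. Selecting the block by a sum modulo the number of blocks is borrowed from the card trick discussed by Kleber [11].

**Exact Test.** Applying the two theorems to smoothed indicators of the level sets of $p$ gives our main result.

**Theorem 3.** *Assume (A2) and (B2). There are symmetric rank statistics $p_N\in(0,1]$ with the following properties.*

*(i) For every $N$, the law of $p_N$ is the same for all $P_1,\dots,P_a$ satisfying (A1), (B1) and $\mathcal H_0^q$. It satisfies $P(p_N\le t)=t$ at every attainable value $t$, and it converges to the uniform law.*

*(ii) Let the $P_i$, which may depend on $N$, satisfy (A1) and (B1). If $P(\widehat\theta\in\Theta_0)\to1$ for some compact $\Theta_0\subset\Theta$, then $p_N-\widehat p_N\xrightarrow{P}0$.*

*(iii) Under (A1), (A3), (B1) and $\mathcal H_0^F$, we have $p_N-p_N^*\xrightarrow{P}0$. The same holds under every sequence of alternatives contiguous to such a null sequence.*

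Thus the test that rejects for $p_N\le\alpha$ has one type-I error probability $\alpha_N\le\alpha$ throughout the null hypothesis, and $\alpha_N\to\alpha$. This requires no nondegeneracy assumption. By (iii), the test has the local asymptotic power of resampling NANCOVA. By (ii), it is consistent against fixed alternatives with (A1) and (B1) for which $Tq^{(0)}$ has a nonzero limit and $\widehat\theta$ has a limit in $\Theta$.

## 4 Limits of Exactness

### 4.1 Irrational Contrasts

Condition (B2) enters the construction through a rounding step. It is nevertheless necessary, even for the smaller hypothesis $\mathcal H_0^F$ and without symmetry.

**Theorem 4.** *Assume (A2) and let $\alpha\in(0,1)$. Let $\varphi_N\in\{0,1\}$ be rank statistics such that, for every $N$, the expectation $\mathbb E\varphi_N$ is the same for all absolutely continuous laws satisfying (A1) and $\mathcal H_0^F$. Suppose that*

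$$P\big(\varphi_N\ne\mathbf 1\{p_N^*\le\alpha\}\big)\to0$$

*for all such laws satisfying (A3). Then (B2) holds.*

By Theorems 3 and 4, resampling NANCOVA for continuous data has an asymptotically equivalent, distribution-free, nonrandomized rank test *if and only if* the hypothesis is rational. Consider, for instance, three groups with doses $1$, $2$ and $5$. Such a test exists for the hypothesis that $F_i^{(0)}$ is affine in the dose. It does not exist for the hypothesis that $F_i^{(0)}$ is affine in the logarithm of the dose.

### 4.2 Discrete Covariates

If all components lie on finite scales, a nonrandomized distribution-free statistic has a degenerate null law. To see this, let $P_1=\dots=P_a$ tend to a point mass. Under $\mathcal H_0^q$, even a continuous outcome cannot replace the continuous covariate.

**Theorem 5.** *Let $a=2$, and let $\max(n_1,n_2)$ be an odd prime. Suppose that a symmetric rank statistic has the same law for all $P_1,P_2$ with a continuous outcome and nondegenerate binary covariates that satisfy (A1) and $\mathcal H_0^q$. Then this law is a point mass. The same holds without covariates.*

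At these sample sizes, the nonparametric Behrens–Fisher problem has no nontrivial distribution-free symmetric rank statistic. For large samples with comparable group sizes, recording one continuous baseline variable removes this obstruction, whatever its dependence on the outcome.

## 5 Conclusion

With rational contrasts and one continuous covariate, the asymptotic exactness of resampling NANCOVA can be strengthened to distribution-freeness at no cost in local asymptotic power.

**Mathematical Foundation.** Exactness does not come from permuting subjects. It rests on the unbiasedness of the relative effect estimators and on the uniform distribution of the group labels along one covariate. Both survive arbitrary differences between the dependence structures of the groups.

**Scope.** Our statistic is identically $1$ below a sample size that we do not quantify, and we give no rate in Theorem 3. It also depends irregularly on the labels in the head. It shows what is attainable, but it does not compete with the bootstrap in small trials.

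**Future Work.** It remains open whether distribution-free adjustment can gain power at practical sample sizes, and how fast $p_N-p_N^*$ can vanish. We also do not know whether Theorem 5 extends to composite group sizes.

## A Proofs

### A.1 Proof for Theorem 1

**Deleting Subjects.** The kernel $\eta$ and the rank transforms are bounded. Deleting one subject from $x$ changes $\bar\eta$, each remaining $\eta_u$ and each remaining rank transform by $O(N^{-1})$. Consequently,

$$\text{one deletion changes }Z(x)\text{ by }O(N^{-1/2})\text{ and }\theta(x)\text{ by }O(N^{-1}). \tag{4}$$

We need a finer expansion of $\Delta_\tau=Z(x\setminus\tau)-Z(x)$. There are $m=\prod_im_i$ transversals, and $\eta-\bar\eta$ sums to zero over them. Its sum over those containing $\tau_i$ is $(m/m_i)\eta_{\tau_i}$. Only $O(m/N^2)$ transversals share two or more subjects with $\tau$, and $m(1+O(N^{-1}))$ share none. Therefore

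$$\Delta_\tau=-\sqrt N\sum_i\frac{\eta_{\tau_i}}{m_i}+O(N^{-3/2}).$$

The $\eta_u$ sum to zero within each group, so $\operatorname{ave}_\tau\eta_{\tau_i}\eta(\tau)'=m_i^{-1}\sum_u\eta_u\eta_u'$, where $u$ runs through group $i$ of $x$. It follows that

$$\sqrt N\operatorname*{ave}_\tau\Delta_\tau\eta(\tau)'=-V(x)+O(N^{-1}). \tag{5}$$

**Stein's Equation.** We use the standard solution [1, 8]

$$f(z,\theta)=\int_0^1\mathbb E\,(\nabla_zg)\big(tz+\sqrt{1-t^2}\,V^{1/2}\xi_0,\ \theta\big)\,dt,$$

where $\xi_0$ is standard normal on $\mathcal E$, and $f=0$ for $\theta\notin\Theta$. The square root is smooth on positive definite operators and $g$ has compact support. Hence $f$ and its derivatives of each order are bounded.

Differentiate $\mathbb E\,g(tz+\sqrt{1-t^2}\,V^{1/2}\xi_0,\theta)$ in $t$. By Gaussian integration by parts, the derivative is $z'\mathbb E\nabla_zg-t\operatorname{tr}(V\,\mathbb E\nabla_z^2g)$. Integration over $[0,1]$ gives

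$$z'f(z,\theta)-\operatorname{tr}\big(V\nabla_zf(z,\theta)\big)=g(z,\theta)-\bar g(\theta). \tag{6}$$

Put $\chi(x)=f(Z(x),\theta(x))$. By (4) and Taylor's theorem,

$$\chi(x\setminus\tau)=f+(\nabla_zf)\Delta_\tau+O(N^{-1}),$$

with $f$ and $\nabla_zf$ evaluated at $(Z(x),\theta(x))$. Multiply by $\sqrt N\eta(\tau)'$ and average over $\tau$. Equations (5) and (6) give the claim. ∎

### A.2 Proof for Theorem 2

If the first covariate has ties, set $D=0$. This has probability zero under (B1), so we consider data without such ties.

**Preliminaries.** Sort the subjects by the first covariate. Let $R=\mathbf X^\circ$, regarded as a sorted list of vectors with group labels. Let $W\in\{1,\dots,a\}^k$ be the word of labels in the head, and let $X_{(s)}$ be the vector in position $s$. The list $R$ determines the group counts $k_1,\dots,k_a$ of the head. Let $\mathcal W$ be the set of words with these counts.

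Under (A1) and (B1), the values of the first covariate are i.i.d. and continuous. The full sequence of $N$ labels is therefore uniform over its arrangements and independent of the order statistics. Given the labels and the order statistics, the $X_{(s)}$ are independent. Each has the conditional law of its own group given its own first covariate. This yields two facts.

- **(F1)** Given $R$, the word $W$ is uniform on $\mathcal W$.
- **(F2)** For $I\subset\{1,\dots,k\}$, the conditional law of $(X_{(s)})_{s\in I}$ given $(R,W)$ depends on $W$ only through its restriction $W_I$.

Call the head *mixed* if $k_i\ge\delta k$ for all $i$. In that case, also $k_i\le(1-\delta)k$ for all $i$.

**Choice of the Grid.** By the prime number theorem, the interval $((1-\delta)k,\ k-a]$ contains $4a+8$ distinct primes for large $N$. Let $L$ be their product. Then $L$ is of exact order $N^{a+2}$.

For $|I|\le a$ and $v\in\{1,\dots,a\}^I$, let $\mathcal W(I,v)$ be the set of words in $\mathcal W$ whose restriction to $I$ is $v$. If the head is mixed and $N$ is large, then

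$$L\ \text{ divides }\ |\mathcal W(I,v)|,\qquad |\mathcal W(I,v)|\ge(\delta/2)^a|\mathcal W|. \tag{7}$$

Indeed, $|\mathcal W(I,v)|$ equals $(k-|I|)!$ divided by factorials of numbers not exceeding $(1-\delta)k$. Each chosen prime divides the numerator but not the denominator. The inequality follows by drawing the letters in $I$ one at a time.

**An Estimator of Zero on the Grid.** By (B2), there is a positive integer $s_N=O(N)$ such that $s_N\eta$ always has integer entries. For a transversal $\tau$ of $\mathbf X$, put $x_\tau=(\mathbf X\setminus\tau)^\circ$. Let $\iota_\tau$ indicate that the $k$ subjects removed from $\mathbf X\setminus\tau$ include at least $\delta k+a$ from every group. This indicator is a function of the group sizes of $x_\tau$.

Define $b_j(x_\tau)$ by rounding each coordinate of

$$\frac{\sqrt N}{n_1\cdots n_a}\ \iota_\tau\,\chi_j(x_\tau)$$

toward zero to a multiple of $s_N/L$. Put

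$$B_j=\sum_\tau\eta(\tau)'b_j(x_\tau).$$

For each fixed $\tau$, the two factors are independent. By (3),

$$\mathbb EB_j=0\quad\text{under (A1), (B1) and }\mathcal H_0^q. \tag{8}$$

Write $B_j=\sum_{|I|\le a}B_{j,I}$, where $B_{j,I}$ collects the transversals that meet the head exactly in the positions $I$. For such a transversal, $x_\tau$ is obtained from $R$ by deleting the members of $\tau$ and then the $|I|$ lowest remaining subjects. Consequently,

$$B_{j,I}\in L^{-1}\mathbb Z\quad\text{is a function of }R,\ W_I\text{ and }(X_{(s)})_{s\in I}. \tag{9}$$

If the head is not mixed, then all $\iota_\tau$ vanish, and so do all $B_{j,I}$.

Let $\iota$ indicate that $k_i\ge\delta k+a$ for every $i$. If $\tau$ avoids the head, then $\iota_\tau=\iota$ and $x_\tau=R\setminus\tau$. The proportion of transversals meeting the head is $O(k/N)$. The total rounding error is $O(N^as_N/L)=O(N^{-1})$, and $|\Psi_{\chi_j}(R)|\le1$ by assumption. Hence

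$$B_{j,\emptyset}=\iota\,\Psi_{\chi_j}(R)+O(k/N),\qquad\sum_{I\ne\emptyset}|B_{j,I}|=O(k/\sqrt N)=O(N^{-1/4}). \tag{10}$$

**Partitioning the Words.** Suppose that the head is mixed. Split its positions into blocks $0,\dots,a$ of nearly equal length. The words with prescribed label counts in each block form a Cartesian product $\mathcal W_0\times\dots\times\mathcal W_a$.

Number the elements of each factor lexicographically, starting from zero. Discard fewer than $(a+1)L^2$ final elements, so that the number retained is divisible by $(a+1)L^2$. A word is *covered* if all its blocks are retained.

The proportion of uncovered words is $O(e^{-c_1k})$ for some $c_1>0$. To see this, apply Hoeffding's inequality for sampling without replacement [9]. Outside an exponentially small proportion of words, every block contains each of the labels $1$ and $2$ at least $c_2k$ times, for some $c_2>0$. Each factor then has at least $2^{c_2k}$ elements, whereas $L$ is polynomial in $k$.

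For a covered word with block numbers $(y_0,\dots,y_a)$, define its *free block* $\beta$ and the number $U$ by

$$\beta=\Big(\sum_{l=0}^a\lfloor y_l/L^2\rfloor\Big)\bmod(a+1),\qquad U=\frac{1+(y_\beta\bmod L^2)}{L^2}.$$

Its *class* consists of the $L^2$ words obtained by varying $y_\beta$ while keeping $\lfloor y_\beta/L^2\rfloor$ fixed. These words have the same free block, so the classes partition the covered words. Within a class, the letters outside the free block are constant, and $U$ takes each value in $\{1,\dots,L^2\}/L^2$ once.

**Compensating Weights.** Let $\mathcal Q(I,v)$ be the set of classes that lie in $\mathcal W(I,v)$ and whose free block is disjoint from $I$.

Since $|I|\le a$, some block $l$ is disjoint from $I$. Once the other blocks are fixed and retained, exactly a fraction $1/(a+1)$ of the retained values of $y_l$ make block $l$ free. By the inequality in (7), almost all words of $\mathcal W(I,v)$ are covered. Thus, for large $N$,

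$$L^2|\mathcal Q(I,v)|\ge\frac{|\mathcal W(I,v)|}{a+2}.$$

For $I=\emptyset$, all classes are counted, and the left side is $(1-O(e^{-c_1k}))|\mathcal W|$.

By (7), the number $|\mathcal W(I,v)|/L$ is an integer. Distribute it among the classes in $\mathcal Q(I,v)$ in integer shares that differ by at most one, using a fixed rule. Let $w_I(Q)$ be the share of class $Q$ divided by $L$. Set $w_I(Q)=0$ if the free block of $Q$ meets $I$. Then

$$w_I(Q)\in L^{-1}\mathbb Z,\qquad0\le w_I(Q)\le a+3,\qquad w_\emptyset(Q)=1+O(L^{-1}), \tag{11}$$

and

$$L^2\sum_{Q\in\mathcal Q(I,v)}w_I(Q)=|\mathcal W(I,v)|. \tag{12}$$

**Definition of the Statistic.** Let $G$ be the event that the head is mixed and $W$ is covered. On $G$, let $Q$ be the class of $W$ and put

$$M_j=\widetilde\pi_j+\sum_{|I|\le a}w_I(Q)B_{j,I},\qquad D=\#\{j:U\le M_j\},$$

where $\widetilde\pi_j=\lfloor L\pi_j\rfloor/L$. Outside $G$, set $D=U=M_j=0$. Only comparisons and group labels have been used, so these are symmetric rank statistics.

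By (9)–(11), on $G$ we have

$$M_j\in L^{-2}\mathbb Z,\qquad M_j=\pi_j+\iota\,\Psi_{\chi_j}(R)+O(N^{-1/4}). \tag{13}$$

The spacing assumption covers both $\iota=0$ and $\iota=1$. Hence $1>M_1>\dots>M_J>0$ for large $N$, and $\{D\ge j\}=G\cap\{U\le M_j\}$.

**Exactness.** Condition on $R$, with a mixed head, and on $W\in Q$. By (9), each $M_j$ is now a function of the head vectors outside the free block. By (F2), their conditional law is the same for every word in $Q$. Together with (F1), this shows that $U$ is uniform on its grid and independent of $M_j$. Since $M_j$ lies on the same grid,

$$P(U\le M_j\mid R,\,W\in Q)=\mathbb E(M_j\mid R,\,W\in Q).$$

By (9) and (F2), we can write $\mathbb E(B_{j,I}\mid R,W)=e_{j,I}(W_I)$, suppressing the dependence on $R$. Each class has conditional probability $L^2/|\mathcal W|$. Summing over classes and using (12), we obtain

$$
\begin{aligned}
P(D\ge j\mid R)&=\widetilde\pi_jP(G\mid R)+\sum_{I,v}\frac{L^2}{|\mathcal W|}\sum_{Q\in\mathcal Q(I,v)}w_I(Q)\,e_{j,I}(v)\\
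&=\widetilde\pi_jP(G\mid R)+\sum_{I,v}\frac{|\mathcal W(I,v)|}{|\mathcal W|}\,e_{j,I}(v)\\
&=\widetilde\pi_jP(G\mid R)+\mathbb E(B_j\mid R).
\end{aligned}
$$

If the head is not mixed, the first and last expressions are both zero. Taking expectations and using (8) gives

$$P(D\ge j)=\widetilde\pi_jP(G).$$

The event $G$ depends only on the label sequence, so its probability does not depend on the $P_i$.

Finally, put $G_0=G\cap\{\iota=1\}$, which also depends only on the labels. The counts $k_i$ are hypergeometric, and $k_i/k\to\kappa_i\ge2\delta$ in probability. Hence $P(G_0)\to1$, which completes (i). Part (ii) is (13). As $\iota$ is a function of $R$, the variable $U$ is uniform on its grid given $G_0$, which gives (iii). ∎

### A.3 Proof for Theorem 3

**Construction for Fixed $J$.** Fix $J\ge5$. Let $\Theta_J$ be the compact subset of $\Theta$ on which all eigenvalues of $V$ and $C$ lie in $[1/J,J]$. Choose three smooth functions.

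- The function $\omega:\Theta\to[0,1-1/J]$ has compact support and equals $1-1/J$ on $\Theta_J$.
- The function $\zeta:\mathcal E\to[0,1]$ has compact support and equals $1$ on a centered ball of radius at least $J$. The ball is so large that $P(\zeta(\xi)\ne1)\le1/(20J^2)$ for all $\theta$ in the support of $\omega$.
- The function $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, equals $1$ on $[3/4,\infty)$ and satisfies $\int_0^1\psi=1/2$.

For $j=1,\dots,J$, put

$$g_j(z,\theta)=\omega(\theta)\,\zeta(z)\,\psi\big(Jp(z,\theta)-j+1\big),\qquad\pi_j=1-\frac{j-1/2}J.$$

The matrix $\Gamma(C)$ maps $\mathcal E$ onto the range of $T$, so $\Gamma(C)\xi$ is nondegenerate normal on that range. Hence $p$ is continuous, and it is smooth where $\Gamma(C)z\ne0$. Near the remaining points, the factor $\psi$ equals $1$. Thus Theorem 1 applies to $g_j$ and provides a statistic $\chi_j$.

Since $p(\xi,\theta)$ is uniform, $|\bar g_j-\omega\pi_j|\le1/(20J^2)$. Write $Z^\circ=Z(\mathbf X^\circ)$ and $\theta^\circ=\theta(\mathbf X^\circ)$, and extend $\omega$ by zero. For large $N$, Theorem 1 gives

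$$\big|\mu_j-(1-\omega(\theta^\circ))\pi_j-g_j(Z^\circ,\theta^\circ)\big|\le\frac1{10J^2}. \tag{14}$$

We have $1-\omega\ge1/J$ and $\omega\ge g_1\ge\dots\ge g_J\ge0$. Also, $1,\pi_1,\dots,\pi_J,0$ decreases in steps of at least $1/(2J)$. By (14), the spacing assumption of Theorem 2 holds with $\varepsilon=1/(4J^2)$.

Let $D$ be the resulting statistic and $F_D$ its null distribution function. Define $p_{N,J}=F_D(D)$. This statistic is distribution-free under the null hypothesis, and $P(p_{N,J}\le t)=t$ at every attainable $t$. By Theorem 2(i), for large $N$,

$$|F_D(j)-j/J|\le1/J\qquad(j=0,\dots,J). \tag{15}$$

**Approximation.** Let $G_1=G_0\cap\{2/J<U\le1-2/J\}$. Under (A1) and (B1), we have $P(G_1)\ge1-5/J$ for large $N$. Suppose that $G_1$ occurs and $\theta^\circ\in\Theta_J$, and put $p^\circ=p(Z^\circ,\theta^\circ)$. For large $N$, (14) and Theorem 2(ii) give two implications.

- If $j\ge Jp^\circ+1$, then $g_j=0$, so $M_j\le2/J<U$.
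- If $j\le Jp^\circ$ and $|Z^\circ|\le J$, then $g_j=1-1/J$, so $M_j\ge1-2/J\ge U$.

Together with (15), these yield

$$|p_{N,J}-p^\circ|\le2/J+p^\circ\,\mathbf 1\{|Z^\circ|>J\}. \tag{16}$$

Choose strictly increasing thresholds $N_J$ beyond which all the above statements hold. They do not depend on the $P_i$. Put $J_N=\max\{J:N_J\le N\}$ and $p_N=p_{N,J_N}$, with $p_N=1$ for $N<N_5$. Since $J_N\to\infty$, part (i) follows from the construction and (15).

**Proof of (ii).** By (4), we have $Z^\circ-Z=O(N^{-1/4})$ and $\theta^\circ-\widehat\theta=O(N^{-3/4})$. With probability tending to one, both $\theta^\circ$ and $\widehat\theta$ therefore lie in a fixed compact set $\Theta_1\subset\Theta$. This set is eventually contained in $\Theta_{J_N}$.

As $Z=O(\sqrt N)$, on this event $\Gamma(C(\mathbf X^\circ))Z^\circ-\widehat\Gamma Z=O(N^{-1/4})$. The map $(t,\theta)\mapsto P(|\Gamma(C)\xi|\ge t)$ is uniformly continuous on $[0,\infty)\times\Theta_1$. Hence $p^\circ-\widehat p_N\xrightarrow{P}0$.

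It remains to control the last term in (16). Let $z^{\mathrm{cov}}$ denote the covariate coordinates of $z$. Under (A1), $Z^{\mathrm{cov}}$ is $\sqrt N$ times a centered U-statistic with bounded kernel, so it is $O_P(1)$. On $\Theta_1$, there is a constant $c_3$ such that

$$|z|\le c_3\big(|\Gamma(C)z|+|z^{\mathrm{cov}}|\big),\qquad p(z,\theta)\le c_3|\Gamma(C)z|^{-2},$$

where the second bound is Markov's inequality. Thus $p^\circ\mathbf 1\{|Z^\circ|>J_N\}\xrightarrow{P}0$, which proves (ii).

**Proof of (iii).** For $u$ in group $i$ and $\tau_i=u$, the definition of the kernel gives

$$\mathbb E\big(\phi^{(r)}(\tau)\mid X_u\big)=e_iY_u^{(r)}-\nu_iF^{(r)}(X_u^{(r)})+\text{const},$$

where $e_i$ is the $i$-th unit vector and $F^{(r)}=(F_1^{(r)},\dots,F_a^{(r)})'$. Under (A1) and $\mathcal H_0^F$, the matrix $T$ annihilates the second term. The variance bound for U-statistics with bounded kernels then shows that $\eta_u$ differs from $(Te_i)\otimes(Y_u-q_i)$ by a term of mean square $O(N^{-1})$.

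By the law of large numbers and (1), $\widehat\theta\xrightarrow{P}(V_0,C_0)$, which belongs to $\Theta$ by (A3). Hence (ii) applies. Let $F_0$ be the continuous distribution function of $|\Gamma(C_0)\xi|^2$ for $\xi\sim\mathcal N(0,V_0)$. By (1) and (2), both $\widehat p_N$ and $p_N^*$ equal $1-F_0(|\widehat\Gamma Z|^2)+o_P(1)$. Thus $p_N-p_N^*\xrightarrow{P}0$. Contiguity transfers this convergence to the alternatives. ∎

### A.4 Proof for Theorem 4

**A Polynomial Family.** For $|t_i|\le1/4$ and $|\rho_i|\le1/12$, give group $i$ the density

$$1+(2x_0-1)\{t_i+3\rho_i(2x_1-1)\}\qquad\text{on }[0,1]^{d+1}.$$

The covariates are independent and uniform, (A3) holds, and $\mathcal H_0^F$ is equivalent to $Tt=0$. Up to a null set, a rank region is a union of products of order simplices. Hence $\beta_N(t,\rho)=\mathbb E\varphi_N$ is a polynomial with rational coefficients.

Fix a rational $\rho$. The polynomial $\beta_N(t,\rho)-\beta_N(0,\rho)$ vanishes near zero in the real kernel of $T$, and thus on its complex kernel $\mathcal K$.

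Suppose that $T$ has an irrational entry. Some field automorphism $\sigma$ of $\mathbb C$ moves this entry, so $\sigma T\ne T$. A symmetric idempotent matrix is determined by its kernel, hence $\sigma\mathcal K\ne\mathcal K$. These spaces have equal dimension, so there is an $h_0\in\sigma\mathcal K$ with $Th_0\ne0$. Since $\sigma$ fixes the coefficients of the polynomial,

$$\beta_N(\lambda h_0,\rho)=\beta_N(0,\rho)\qquad\text{for all }\lambda\in\mathbb C. \tag{17}$$

**The Limiting Power.** The likelihood ratio of one observation from group $i$ with respect to $t=0$ is $1+t_is_i$, where $s_i$ has mean zero and $|s_i|\le2$. The Cauchy–Schwarz inequality gives

$$|\beta_N(h/\sqrt N,\rho)|\le e^{2|h|^2}\qquad\text{for all }h\in\mathbb C^a. \tag{18}$$

For real $h$, the alternatives $t=h/\sqrt N$ are contiguous. At $t=0$ we have $Y_u=X_u$. The covariance of $s_i$ with the outcome is $1/6$, and its covariance with each covariate is zero. By (1) and Le Cam's third lemma, $\widehat\Gamma Z\xrightarrow{d}\mathcal N(v,\Omega)$, where

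$$v=\frac{Th}6,\qquad\Omega=T\Sigma T,\qquad\Sigma=\operatorname{diag}\Big(\frac{1-2\bar\rho\rho_i+\bar\rho^2}{12\kappa_i}\Big),\qquad\bar\rho=\sum_i\kappa_i\rho_i.$$

Let $\xi\sim\mathcal N(0,\Omega)$, and choose $r$ with $P(|\xi|\le r)=1-\alpha$. By (2), contiguity and the assumed equivalence,

$$1-\beta_N(h/\sqrt N,\rho)\longrightarrow e^{-v'\Omega^+v/2}\ \mathbb E\big[e^{v'\Omega^+\xi}\,\mathbf 1\{|\xi|\le r\}\big], \tag{19}$$

where $\Omega^+$ is the Moore–Penrose inverse. Both sides are entire in $h$, with the prime denoting transposition without conjugation. By (18), Montel's theorem and the identity theorem, (19) also holds for complex $h$.

**Contradiction.** Put $v_0=Th_0/6$ and take $h=\lambda h_0$. Equations (17) and (19) give

$$(1-\alpha)\,e^{\lambda^2v_0'\Omega^+v_0/2}=\mathbb E\big[e^{\lambda v_0'\Omega^+\xi}\,\mathbf 1\{|\xi|\le r\}\big]\qquad(\lambda\in\mathbb C).$$

The right side grows at most exponentially in $|\lambda|$. This forces $v_0'\Omega^+v_0=0$. The vector $v_0$ does not depend on $\rho$, so the equality extends from rational $\rho$ to all $\rho$ by continuity.

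Now vary $\rho$ subject to $\bar\rho=1/24$. The matrices $\Sigma$ then fill a relatively open subset of the hyperplane $\sum_i\kappa_i^2\Sigma_{ii}=(1-\bar\rho^2)/12$, which misses the origin. By homogeneity, $v_0'(T\Sigma T)^+v_0=0$ on an open set of positive diagonal matrices. Differentiating in $\Sigma_{ii}$ gives $(e_i'\Omega^+v_0)^2=0$ for every $i$. Hence $\Omega^+v_0=0$. Since $v_0$ lies in the complex range of $T$, it follows that $v_0=0$, a contradiction. ∎

### A.5 Proof for Theorem 5

Let $\varphi$ be the indicator of an event determined by the statistic, and let $\alpha$ be its null expectation. We show that $\alpha\in\{0,1\}$. Reduction modulo a prime is used in a similar way for symmetric Boolean functions in [7].

Take independent Bernoulli covariates, independent of the outcome, and let their success probability tend to zero. The expectation is then $\alpha$ also for constant covariates. In that case, as in the case without covariates, $\varphi$ is a function of the word of group labels sorted by outcome.

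Assume that $n_1=\ell$ is an odd prime and $n_2=n\le\ell$. Replacing $\varphi$ by $1-\varphi$ if necessary, assume that $\varphi(1^\ell2^n)=0$.

Take four disjoint intervals in increasing order. Group 1 puts masses $1-s$ and $s$ uniformly on the first and third. Group 2 puts masses $t$ and $1-t$ uniformly on the second and fourth. Then $\mathcal H_0^q$ holds exactly when $st=1/2$. Write $\varphi_{ij}=\varphi(1^{\ell-i}2^j1^i2^{n-j})$, so that $\varphi_{0j}=\varphi_{i0}=0$. Substituting $t=1/(2s)$ into $\mathbb E\varphi=\alpha$ gives

$$\sum_{i=1}^\ell\sum_{j=1}^n\binom\ell i\binom nj\varphi_{ij}\,s^{i-n}(1-s)^{\ell-i}(2s-1)^{n-j}=2^n\alpha. \tag{20}$$

This holds for $1/2<s<1$, so it is an identity of Laurent polynomials with integer coefficients. Setting $s=1$ gives $2^n\alpha=\sum_j\binom nj\varphi_{\ell j}$. It suffices to show that all $\varphi_{\ell j}$ vanish.

**Unequal Group Sizes.** Let $n<\ell$. Modulo $\ell$, the left side of (20) is

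$$s^{\ell-n}\sum_j\binom nj\varphi_{\ell j}(2s-1)^{n-j}.$$

It is constant and divisible by $s$, hence zero. The powers of $2s-1$ are linearly independent modulo $\ell$, and no $\binom nj$ is divisible by $\ell$. Thus all $\varphi_{\ell j}$ vanish.

**Equal Group Sizes.** Let $n=\ell$, and reduce (20) modulo $\ell^2$. Terms with $i,j<\ell$ vanish, and terms with $j=\ell$ contain no positive power of $s$. Suppose that $\varphi_{\ell j}=1$ for some $j<\ell$, and take the smallest such $j$. The coefficient of $s^{\ell-j}$ is then congruent to $\binom\ell j2^{\ell-j}$, which is nonzero modulo $\ell^2$. This contradicts (20). Therefore

$$\varphi(2^j1^\ell2^{\ell-j})=\varphi(1^\ell2^\ell)\qquad(0<j<\ell).$$

This conclusion is unaffected by replacing $\varphi$ with $1-\varphi$. Reversing the outcome scale preserves the null hypothesis, so the conclusion also holds with all words reversed. It follows that $\varphi_{\ell\ell}=\varphi(2^\ell1^\ell)=0$. Again, all $\varphi_{\ell j}$ vanish. ∎
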